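# Lower Bounds for the Junction Scheme in Buy-at-Bulk Network Design with Protection

Claude

*Autonomous unpublished manuscript*

Antonakopoulos, Chekuri, Shepherd and Zhang approximate buy-at-bulk network design with 1+1 protection by repeatedly finding a junction-structure of low density, that is, of low cost per pair served. For $h$ pairs and a single cable type they approximate the minimum density within $O(\log h)$, and they propose an extension to non-uniform costs. We show that with non-uniform costs and unequal demands, this step must lose nearly two logarithmic factors. Their single-sink density relaxation has integrality gap $\Omega(\log^2 h)$. The minimum-density junction-structure has no $O(\log^{2-\epsilon}h)$ approximation for any $\epsilon>0$, unless NP has randomized quasi-polynomial algorithms. The hardness holds on instances where routing *all* pairs is $O(\log h)$ approximable. We also show that with three node-disjoint paths per terminal, the density relaxation has gap $\Omega(\log h)$ even for a single cable type and unit demands.

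*Key words:* buy-at-bulk; 1+1 protection; junction-structures; integrality gap; hardness of approximation

*MSC2000 Subject Classification:* Primary: 68Q17; Secondary: 90B18

## 1. Introduction.

A network with 1+1 protection reserves two node-disjoint routes for every connection. Since capacity is cheaper in large quantities, the designer wants different connections to share links. Antonakopoulos, Chekuri, Shepherd and Zhang [2] reconcile these goals with a greedy scheme. Each iteration serves some of the remaining pairs through a common two-node junction, chosen to make the cost per pair small. We ask how well this choice can be made.

The input is an undirected graph $G$ and pairs $s_1t_1,\dots,s_ht_h$ with demands $\mathsf{dem}(i)$. In the *fixed + incremental* (FI) model of non-uniform costs, edge $e$ has a fixed cost $c_e\ge0$ and a length $\ell_e\ge0$. The single-cable case has $\ell_e=c_e/\mu$, where $\mu$ is the cable capacity. A *partial solution* consists of a subgraph $H$, a non-empty set $\mathcal D'$ of pairs, and a simple cycle $Q_i\subseteq H$ through each pair in $\mathcal D'$. It costs
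$$c(H)+\sum_{i\in\mathcal D'}\mathsf{dem}(i)\,\ell(Q_i),$$
and its *density* is this cost divided by $|\mathcal D'|$. In the single-sink problem all pairs share one endpoint, and the other endpoints are called terminals.

In a *junction-structure*, $H$ contains a cycle through two nodes $r,r'$. Every endpoint of a pair in $\mathcal D'$ has paths to $r$ and $r'$ that share only that endpoint. Besides $c(H)$, each pair is charged its demand times the total length of its four paths and the cycle. Every junction-structure yields a partial solution for the same pairs at no greater cost [2, Proposition 3.1].

The algorithm of [2] solves a density LP, groups the terminals by their fractional values, and connects one group. This loses a factor $O(\rho\log h)$, where $\rho$ is the loss in rounding the LP that connects a prescribed set of terminals. For a single cable, $\rho=O(1)$. Section 3.4 of [2] proposes the same approach for the FI model, where $\rho=\Omega(\log h)$ by recent work [10]. One could hope that a better algorithm would make these two logarithmic losses add. We show that they multiply.

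### 1.1 Results.

Our first result concerns the density LP for the protected single-sink problem. In the FI model with unequal demands, its integrality gap is $\Omega(\log^2h)$, on instances where $\rho=O(\log h)$ for every set of terminals (Theorem 2.1). Thus the bound $O(\rho\log h)$ is attained.

Our second and main result applies to all efficient algorithms. In the same model, for every $\epsilon>0$, the minimum-density junction-structure cannot be approximated within $O(\log^{2-\epsilon}h)$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$ (Theorem 3.1). This holds even if the algorithm may return an arbitrary partial solution. On the hard instances, the full design problem has an $O(\log h)$ approximation, so the subproblem is harder than the problem it is meant to solve. The proof also covers unprotected junction trees, for which it shows that the exponent in the $O(\log^2h)$ approximation of [3] is optimal.

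Finally, [2] raises the question of higher connectivity. With three node-disjoint paths per terminal, the density LP has gap $\Omega(\log h)$ even for a single cable and unit demands (Theorem 2.2).

The first two results use demands that differ by quasi-polynomial factors, and they count *pairs* in the density, as in [3] and [2, Section 1.2]. They do not cover the variant in [2, Section 3.3], which divides by total demand. All three results concern the density subproblem, and none is a lower bound for routing all pairs.

### 1.2 Overview of the constructions.

Both squared-logarithmic bounds combine two objects, each with $\tau$ levels. The *base* is a graph with weighted groups of nodes, in which any edge set reaches only a weight roughly proportional to its cost. The *forest* has one copy of the base at each leaf. A demand is served only if its group is reached below each of two specified forest nodes.

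Each object contributes a gap of about $\tau$. Combining them multiplies their gaps and their sizes, so the logarithm of the size remains about $\tau$. Rapidly increasing edge lengths keep demands from using the forest as a shortcut.

In the single-sink instance, protection supplies the two specified nodes: a terminal of degree two must reach the sink through both of its neighbors. In the hardness proof they are the two ends of a pair, and both objects encode a label cover instance.

### 1.3 Related work.

Chekuri et al. [3] introduced junction trees for unprotected buy-at-bulk. Their $O(\log^2h)$ density approximation builds on the single-sink rounding of [5]. Kortsarz and Nutov [14] improved the overall ratio for polynomially bounded demands. Gholami and Hajiaghayi [10] recently gave an $O(\log h)$ approximation for the full unprotected problem, with a matching LP gap. Chekuri and Jain [4] gave a polylogarithmic approximation with protection.

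For the full problem with edge costs, Andrews [1] proved hardness $\Omega(\log^{1/2-\epsilon}n)$, and Chuzhoy et al. [7] proved $\Omega(\log\log n)$ for a single sink. Without lengths, 2-connected density problems are studied in [6]. A lower bound of 4 for the related Lagrangian rounding of prize-collecting Steiner forest appears in [13]. We know of no earlier super-logarithmic lower bound for the density problems considered here.

Several ingredients are borrowed. Using lengths and demands to encode priorities follows [7, 10], and the base in Section 2.2 is a variant of the path construction of [10]. The recursive random groups in Section 3.1 adapt the group Steiner reduction of Halperin and Krauthgamer [11]. The product argument in Section 3.4 is due to Dinur and Steurer [8]. Section 2.3 uses diamond graphs, as in [12].

## 2. Single-sink density with protection.

We first describe the composition that is used both here and in Section 3.

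### 2.1 Composing a base with a forest.

A *base* is a graph $B$ with edge costs and the following structure.

- For each level $j=1,\dots,\tau$, the edges are partitioned into connected *level-$j$ blocks*. A block has two *poles*. Its other nodes are *inner*, and are incident only with edges of that block.
- Each level has a family of node sets called *groups*. Group $g$ has a weight $\beta(g)$, and its nodes are called *ports*. No node belongs to two groups.
- A level-$j$ port is not inner to any block of level at least $j$. No level-$j$ group contains both poles of a level-$j$ block.
- Some nodes are *exits*. An exit is neither a port nor inner to a block of any level $1,\dots,\tau$.

An edge set $F$ *crosses* a block if it contains a pole-to-pole path within the block. It *opens* a level-$j$ group if it crosses a level-$j$ block with a pole in that group. The base is *$K$-bounded* if every $F$ opens groups of total weight at most $Kc(F)$.

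Let $T$ be a rooted forest with roots at depth $0$ and all leaves at depth $\tau$. Put $\kappa(j,d)=j(\tau+1)-d$. The network $N(B,T)$ has three parts.

- For each leaf $\lambda$, take a copy $B_\lambda$ of $B$. Its edges keep their fixed costs and have length zero.
- For each level-$j$ group $g$, take a copy $T_g$ of $T$. Edges from depth $d$ to depth $d+1$ have *class* $\kappa(j,d)$. Join leaf $\lambda$ of $T_g$ to the ports of $g$ in $B_\lambda$ by edges of class $\kappa(j,\tau)$.
- Add a node $r$. In every copy, join $r$ to each exit by an edge of class $0$, and to each level-$j$ port by an edge of class $\kappa(j,0)+1$.

An edge of class $\kappa$ has fixed cost zero and length $Z^{2\kappa}$, for a large integer $Z$. A demand associated with depth $d$ of $T_g$ will have class $\kappa=\kappa(j,d)$ and value $Z^{-2\kappa-1}$. It pays at most $1/Z$ on an edge of class at most $\kappa$, and at least $Z$ on an edge of higher class. We call its route *costly* if it uses an edge of higher class. Multiplying all demands and fixed costs by $Z^{2\tau(\tau+1)+1}$ makes the demands integral and changes no ratio.

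For a subgraph $H$, let $S_g(H)$ be the set of leaves $\lambda$ such that $H$ opens $g$ in $B_\lambda$. If $B$ is $K$-bounded, summing over the copies gives
$$\sum_g\beta(g)\,|S_g(H)|\le Kc(H).\tag{1}$$

**Lemma 2.1** *Let $g$ have level $j$, and let $z$ be a node of $T_g$. Let $P$ be a walk in $N(B,T)$ from $z$ to $r$, or from $z$ to a node of $T_g$ outside the subtree of $z$. Suppose that $P$ avoids the edge from $z$ to its parent and all edges of class above $\kappa(j,0)$. Then $S_g(P)$ contains a leaf of the subtree of $z$.*

**Proof.** Let $\Omega$ consist of the subtree of $z$, the ports joined to its leaves, and the inner nodes of the level-$j$ blocks at those ports. The walk starts in $\Omega$ and ends outside it.

An inner node of one of these blocks is not an exit, and if it is a port then its level exceeds $j$. Hence every edge at that node outside the block has class above $\kappa(j,0)$. So does the edge from a port of $g$ to $r$.

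The first step out of $\Omega$ therefore follows an edge of one of these blocks to the pole that is not in $g$. Until then, $P$ could enter that block only through its port. Thus $P$ crosses the block. □

### 2.2 LP relaxation and its integrality gap.

Let $\mathcal Q_i$ be the set of simple cycles through terminal $t_i$ and the sink. The density relaxation is LP7 of [2], with demands included in the objective.

$$\begin{aligned}
\mathsf{LPD}:\quad\min\ \ &\sum_e c_ex(e)+\sum_i\mathsf{dem}(i)\sum_{Q\in\mathcal Q_i}\ell(Q)f_i(Q)\\
\text{s.t.}\ \ &\sum_{Q\in\mathcal Q_i,\ Q\ni e}f_i(Q)\le x(e)&&\forall e,i\\
&\sum_{Q\in\mathcal Q_i}f_i(Q)\ge y_i&&\forall i\\
&\sum_i y_i=1,\qquad x,f,y\ge0.
\end{aligned}$$

To connect a prescribed terminal set, drop the normalization and set $y_i=1$ on that set and $y_i=0$ elsewhere. This is LP2 of [2], which we call the *covering LP*.

Let $B$ be the path on $0,1,\dots,\tau2^\tau$ with unit edge costs, and put $\beta_j=2^{\tau-j}$. Its level-$j$ blocks are the intervals between consecutive multiples of $\beta_j$. Its level-$j$ ports are the odd multiples of $\beta_j$, and its exits are the multiples of $2^\tau$. Divide the level-$j$ ports into $2^{j-1}$ groups of $\tau$ consecutive ports, each group having weight $\beta_j$. The total weight over all levels is $\tau2^{\tau-1}$.

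**Lemma 2.2** *This base is 5-bounded.*

**Proof.** The maximal crossed blocks are edge-disjoint, and their total cost is at most $c(F)$. The blocks at the ports of a level-$j$ group form an interval of length $2\tau\beta_j$, and these intervals tile the path. Thus a maximal crossed block of level $i$ accounts for opened weight at most
$$\sum_{j\ge i}\beta_j\Big(\frac{\beta_i}{2\tau\beta_j}+2\Big)\le\frac{\beta_i}{2}+4\beta_i.\qquad\square$$

Let $T$ be the complete binary tree of depth $\tau$. Form $N(B,T)$ with sink $r$ and $Z=100^\tau$. For each group $g$ of level $j$ and each internal node $z$ of $T_g$ at depth $d$, add $\beta_j$ terminals, called *twins* of $z$. Join each twin to the two children of $z$ by edges of class $\kappa(j,d)$, and give its demand that class. There are $h=\tau2^{\tau-1}(2^\tau-1)$ terminals.

**Lemma 2.3** *The value of $\mathsf{LPD}$ is at most $5/\tau^2$.*

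**Proof.** We first ignore the normalization. Put $x(e)=1/\tau$ on the copies of $B$ and $x(e)=2^\tau$ elsewhere. The fixed cost is $4^\tau$.

Give a twin of a depth-$d$ node the value $y_i=2^{\tau-d-1}$, and distribute it over the following random cycle. Below each of the twin's two neighbors, choose a uniform leaf and then a uniform port $p$ joined to that leaf. Descend to $p$, cross the block to $p-\beta_j$, and take the edge to $r$.

The node $p-\beta_j$ is an exit or a port of smaller level, so this last edge has class at most $\kappa(j,\tau)$. The two paths use different copies of $B$ and are internally disjoint. Each edge of positive fixed cost is used with probability at most $1/(\tau y_i)$, so the capacity constraints hold.

Now
$$\sum_i y_i=\tau2^{\tau-1}\sum_{d=0}^{\tau-1}2^d\,2^{\tau-d-1}=\tau^24^{\tau-1}.$$
Divide all variables by this sum. The fixed cost becomes $4/\tau^2$. No cycle is costly, and each has at most $2\tau+4$ edges of positive length. The incremental cost is therefore at most $(2\tau+4)/Z\le1/\tau^2$. □

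**Lemma 2.4** *Every partial solution has density at least $1/5$.*

**Proof.** Consider a twin of $z\in T_g$ whose cycle is not costly. One of its paths starts through each child of $z$. Neither path can continue from that child to $z$ or to another twin of $z$: the other child is occupied, and the edge above $z$ has too high a class.

Remove the initial twin from each path, and replace all remaining twins by their forest nodes. Lemma 2.1 applies to both resulting walks. Hence both children of $z$ have a leaf of $S_g(H)$ in their subtrees.

At most $|S_g(H)|$ nodes of a binary tree have this property. By (1), at most $5c(H)$ terminals have non-costly cycles. Every other served terminal pays at least $Z\ge1$ in incremental cost. □

**Lemma 2.5** *For every non-empty set of terminals, the covering LP has gap at most $2\tau+1$.*

**Proof.** Take a fractional solution of value $L$. Buying all edges and routing as in Lemma 2.3 costs at most $\tau4^\tau+1\le Z/2$. We may therefore assume that each chosen terminal sends at least half a unit on non-costly cycles, since otherwise $L\ge Z/2$.

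Call a node of $T_g$ *needed* if it is adjacent to a chosen terminal. Consider the needed nodes with no needed proper descendant. For each of them, the proof of Lemma 2.4 shows that half a unit of one terminal's flow crosses level-$j$ blocks at the ports below it, where $j$ is the level of $g$. These blocks contribute at least $\beta_j/2$ to $\sum_ec_ex(e)$. Within one level, the sets of blocks so obtained are disjoint.

For each such node, buy the block to the left of one port below it. This costs at most $2L$ per level and gives every chosen terminal a cycle of the form used in Lemma 2.3. The total incremental cost is at most $h(2\tau+4)/Z\le1/2\le L$. □

Since $\tau=\Theta(\log h)$, we obtain:

**Theorem 2.1** *There are protected single-sink instances in the FI model, with unequal demands, on which $\mathsf{LPD}$ has integrality gap $\Omega(\log^2h)$, while the covering LP has gap $O(\log h)$ for every set of terminals.*

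### 2.3 Three paths in the single-cable model.

Now require three internally node-disjoint paths from each served terminal to the sink, and let $\mathcal Q_i$ consist of such triples.

Start with a level-$0$ edge $ab$. For $j=0,\dots,\tau-1$, replace every level-$j$ edge $e$ by three parallel two-edge paths. These have three *midpoints* and six edges of level $j+1$, the *children* of $e$. Assign weight $\beta_j=2^{\tau-j}$ to a level-$j$ edge, and cost $1$ to each final edge.

Take three copies of the final graph and identify the copies of $a$ to form the sink. For every edge $e$ of level $j<\tau$, add $\beta_j$ terminals of unit demand. Join each of them, at zero cost, to midpoint $i$ of $e$ in copy $i$, for $i=1,2,3$. Put $\mu=3\tau2^\tau$. There are at most $6^\tau$ terminals.

**Theorem 2.2** *With three node-disjoint paths per terminal, $\mathsf{LPD}$ has gap $\Omega(\log h)$ for a single cable and unit demands.*

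**Proof.** In one copy, a uniformly random shortest $ab$ path uses each final edge with probability $3^{-\tau}$. It visits a given midpoint of a level-$j$ edge with probability $3^{-j-1}$. Take the prefixes ending at a terminal's three neighbors, independently in the three copies. They support $y_i=3^{-j-1}$ with $x(e)=3^{-\tau}$ on all edges of positive cost.

The fixed cost is $3\cdot2^\tau$, and $\sum_iy_i=\tau2^\tau/3$. Each triple has length at most $3\cdot2^\tau/\mu=1/\tau$. The LP value is thus at most $10/\tau$.

For an integral solution $H$, project the three copies onto one. Call an edge $e$ *traversed* if the projection of $H$ joins its ends using only the nodes, edges and terminals created from $e$ and its descendants. Let $C_j$ be the total weight of the traversed level-$j$ edges. A traversed edge of level below $\tau$ has at least two traversed children, one at each end.

Suppose that a terminal of $e$ is served. Its paths occupy all three of its neighbors, so none can use another terminal of $e$. The path through midpoint $i$ must therefore traverse a child at that midpoint. Hence $e$ has at least three traversed children.

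Each child has half the weight of its parent. It follows that at most $2(C_{j+1}-C_j)$ terminals of level-$j$ edges are served. The total is at most $2C_\tau\le2c(H)$, so the gap is at least $\tau/20$. □

## 3. From single-sink to junction-structures.

We now replace the fractional solution of Section 2.2 by an integral solution that is hard to find.

A *label cover instance* has a $\Delta$-regular bipartite multigraph with sides $U,W$ and an alphabet $\Sigma$. Its nodes are called variables. Each edge $e=uw$, called a constraint, has a map $\pi_e:\Sigma\to\Sigma$. Labels $a$ at $u$ and $b$ at $w$ satisfy $e$ if $\pi_e(a)=b$. We need soundness for partial labelings, whose proof is deferred to Section 3.4.

**Lemma 3.1** *There is a constant $\eta<1$ with the following property. For every $k\ge1$, a 3-CNF formula of size $n$ can be converted in time $n^{O(k)}$ into a label cover instance with $|\Sigma|=7^k$ such that:*

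*(a) if the formula is satisfiable, some labeling satisfies all constraints;*

*(b) otherwise, every labeling of any $X\subseteq U\cup W$ satisfies at most $\eta^k\Delta|X|/2$ constraints within $X$.*

Fix a formula of sufficiently large size $n$, and an integer $\tau\ge\log n$.

### 3.1 Constructing the base.

**Lemma 3.2** *In randomized time $(n\tau)^{O(\tau)}$, with success probability at least $9/10$, one can construct a base with one exit and total group weight $\tau/8$ such that:*

*(a) if the formula is satisfiable, a path of cost $1$ from the exit contains a port of every group;*

*(b) otherwise, the base is $O(\log\tau)$-bounded.*

**Proof.** Apply Lemma 3.1 with $k=1$, and let $m=|U|+|W|$. Put $\sigma=8\tau^4$ and $\beta_j=(\sigma m)^{-j}$.

A level-$\tau$ block is one edge of cost $\beta_\tau$. A *level-$j$ segment* consists of $\sigma$ level-$j$ blocks in series, and the $\sigma-1$ nodes between them are its *slots*. A level-$(j-1)$ block consists of $m$ *bundles* in series, one per variable. Each bundle consists of seven level-$j$ segments in parallel, one per label. Let $B$ be a single level-$0$ block, with one pole as its exit.

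We sample a level-$j$ group by visiting $B$ and applying the following rule in every visited block.

1. Choose a uniform constraint $e=uw$ and a uniform subset $R\subseteq\Sigma$.
2. Select the segments $(u,a)$ with $\pi_e(a)\in R$, and the segments $(w,b)$ with $b\notin R$.
3. If these segments have level $j$, they become *members* of the group. Otherwise, visit one uniform block in each selected segment.

All choices are independent. In a visited block, a given segment is selected with probability $(2/m)(1/2)=1/m$. Thus a block of level $i<j$ is visited with probability $\beta_i$, and a level-$j$ segment is a member with probability $\sigma\beta_j$.

For each $j=1,\dots,\tau$, sample $1/(8\beta_j)$ groups independently and give each weight $\beta_j$. Each group receives a private slot in each of its members, and these slots are its ports.

We use the Chernoff bound $\Pr[Y\ge t]\le2^{-t}$ for a sum $Y$ of independent indicators and $t\ge6\,\mathbb EY$. A segment belongs to $\sigma/8$ groups in expectation, so it runs out of slots with probability at most $2^{-\sigma}$. There are only $2^{O(\tau^2)}$ blocks and segments. With probability $1-o(1)$ all ports can be assigned, and the conditions of Section 2.1 then hold.

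A *track* in a block chooses one segment in each bundle and, recursively, a track in every block of the chosen segments. A track starting at level $i$ is a pole-to-pole path of cost $\beta_i$.

For (a), take the track in $B$ that always follows a satisfying labeling. In every visited block of this track, exactly one of the track's segments is selected. Every group therefore has a member on the track, and the track contains all slots of that member.

For (b), we first bound the weight met by a single track. Put $A=4/(1-\eta)$.

**Claim 1.** For $i<j$, a random level-$j$ group has a member on a given track starting at level $i$ with probability at most $A\beta_i/(j-i)$.

Define $q_0=1$ and $q_{s+1}=q_s-q_s^2/A$. We show by induction that, given a visit to the track's starting block, the probability is at most $q_{j-i}$. Let $q=q_{j-i-1}$. Each selected segment on the track yields a member on the track with probability at most $q$, independently of the others.

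The segments chosen by the track in its starting block define a labeling. If the sampled constraint is satisfied, exactly one of them is selected, and the probability is at most $q$. If it is violated, its two segments on the track are selected independently with probability $1/2$ each. The probability is then at most $1-(1-q/2)^2=q-q^2/4$.

At least a $1-\eta$ fraction of the constraints is violated, which proves the induction step. Since $1/q_{s+1}\ge1/q_s+1/A$, we have $q_s\le A/s$. This proves Claim 1.

**Claim 2.** With probability $1-o(1)$, for all $i<j$ and all tracks starting at level $i$, the level-$j$ groups with a member on the track have total weight at most $A\beta_i/(j-i)$.

Fix the starting block and $j$. A track contains $M=\beta_i/(\sigma\beta_j)\ge1$ level-$j$ segments. Only its choices down to level $j$ matter, and these can be made in at most $7^{2M}$ ways.

Put $t=A\sigma M/(j-i)$. By Claim 1, the expected number of groups met is at most $t/8$. The probability that some track in the block meets at least $t$ groups is therefore at most
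$$7^{2M}2^{-\sigma M/\tau}\le2^{-\tau^3}.$$
A union bound over blocks and levels proves Claim 2, because $t\beta_j=A\beta_i/(j-i)$.

Now let $F$ be any edge set. In each crossed block of level below $\tau$, fix one segment per bundle whose blocks are all crossed. Call the blocks of those segments its *successors*. The successor relation partitions the crossed blocks into trees, each describing a track. These tracks are edge-disjoint and contained in $F$, so their total cost is at most $c(F)$.

If $F$ opens a level-$j$ group, it crosses a level-$j$ block at one of the group's ports. If that block starts a track, it can open at most two level-$j$ groups. Otherwise, the segment containing it is a member of the group and lies on a track starting at a smaller level. By Claim 2, a track starting at level $i$ thus accounts for weight at most
$$2\beta_i+\sum_{j>i}\frac{A\beta_i}{j-i}=O(\log\tau)\,\beta_i.$$
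Summing over the tracks proves (b). □

### 3.2 Constructing the forest.

A *link* is a pair of distinct forest nodes of equal depth. A set $S$ of leaves *reaches* a node if the node's subtree meets $S$. It *covers* a link if it reaches both of its nodes.

**Lemma 3.3** *In time $n^{O(\tau\log\tau)}$, one can construct a forest of depth $\tau$, a multiset of links and an integer $\Delta\ge1$ such that:*

*(a) if the formula is satisfiable, some non-empty leaf set $S$ covers $\tau\Delta|S|/2$ links;*

*(b) otherwise, every leaf set $S$ covers at most $3\Delta|S|/2$ links.*

**Proof.** Apply Lemma 3.1 with $k=O(\log\tau)$ chosen so that $\eta^k\le1/\tau$, and write $Y=U\cup W$. The nodes at depth $d$ are the pairs $(\mathbf v,\mathbf a)\in Y^\tau\times\Sigma^d$. The parent of a node is obtained by deleting the last label of $\mathbf a$.

A *context* at depth $d\ge1$ specifies a word $\mathbf a\in\Sigma^{d-1}$ and all coordinates of $\mathbf v$ except the $d$th. Let $\mathbf v[v]$ denote the tuple obtained by putting $v$ in that coordinate. For every context, constraint $e=uw$ and label $a$, add the link
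$$\big\{(\mathbf v[u],\ \mathbf a\,a),\ (\mathbf v[w],\ \mathbf a\,\pi_e(a))\big\}.$$

For (a), let $\alpha$ be a satisfying labeling. Take the leaves $(\mathbf v,\alpha(v_1)\cdots\alpha(v_\tau))$, so that $|S|=|Y|^\tau$. At each depth, $S$ covers one link for every constraint and every choice of the other $\tau-1$ coordinates. This gives $\Delta|S|/2$ links per depth.

For (b), let $C_d$ be the number of reached nodes at depth $d$. Then $C_0\le\dots\le C_\tau=|S|$. Fix a context at depth $d$, and let $X$ be the set of variables $v$ for which $(\mathbf v[v],\mathbf a)$ is reached. For $v\in X$, let $L_v\ne\varnothing$ be the set of last labels of its reached children, and choose $a_v\in L_v$.

In this context, only constraints within $X$ give covered links. A constraint $e=uw$ gives at most
$$\mathbf 1[\pi_e(a_u)=a_w]+(|L_u|-1)+(|L_w|-1)$$
of them. Indeed, each label in $L_u\setminus\{a_u\}$ gives at most one. The label $a_u$ gives one only if it maps to $a_w$ or $|L_w|\ge2$.

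By Lemma 3.1, the context contributes at most $\Delta|X|/(2\tau)+\Delta\sum_{v\in X}(|L_v|-1)$ links. Each node at depth $d-1$ occurs in exactly one context at depth $d$. The total number of covered links is therefore at most
$$\Delta\sum_{d=1}^{\tau}\Big(\frac{C_{d-1}}{2\tau}+C_d-C_{d-1}\Big)\le\frac32\Delta|S|.\qquad\square$$

### 3.3 Hardness of finding a low-density junction-structure.

Form $N(B,T)$ from Lemmas 3.2 and 3.3. Add a node $r'$, and a triangle through $r$, $r'$ and one further new node.

For every level-$j$ group $g$ and every link $\{z,z'\}$ at depth $d$, add $\beta_j/\beta_\tau$ demand pairs of class $\kappa(j,d)$. This number is an integer. Each pair has new endpoints $s,t$. Join $s$ to $z$ in $T_g$, join $t$ to $z'$ in $T_g$, and join both to $r'$. All edges added to $N(B,T)$ have zero cost and length.

Call the resulting graph $G$. Let $h$ be the number of pairs, and put $Z=h(2\tau+4)$ and $\omega=\beta_\tau/\Delta\le1$. The instance has size $2^{O(\tau\log\tau\log n)}$. Assume below that the construction of the base succeeded.

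**Lemma 3.4** *If the formula is satisfiable, some junction-structure has density at most $32\omega/\tau^2$.*

**Proof.** Let $S$ be as in Lemma 3.3(a). Buy the path of Lemma 3.2(a) in each $B_\lambda$ with $\lambda\in S$, together with all edges of zero fixed cost. Serve the pairs whose links are covered by $S$. Their number is
$$\sum_g\frac{\beta(g)}{\beta_\tau}\cdot\frac{\tau\Delta|S|}{2}=\frac{\tau^2|S|}{16\omega}.$$

Each served endpoint is adjacent to $r'$. It reaches $r$ by descending in $T_g$ to a leaf of $S$, stepping to a port on the bought path, and following that path to the exit. This route avoids $r'$, is not costly, and has at most $\tau+2$ edges of positive length. The triangle supplies the junction cycle. The total cost is at most $|S|+h(2\tau+4)/Z\le2|S|$. □

**Lemma 3.5** *If the formula is unsatisfiable, every partial solution has density $\Omega(\omega/\log\tau)$.*

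**Proof.** Consider a served pair with a non-costly cycle, arising from group $g$ and link $\{z,z'\}$. One of its two paths avoids $r'$. All nodes of $G-r'$ outside $N(B,T)$ have degree one. Removing the endpoints of this path therefore leaves a path from $z$ to $z'$ in $N(B,T)$.

The edges above $z$ and $z'$ have too high a class for this pair, so Lemma 2.1 applies from both ends. Hence $S_g(H)$ covers the link. By Lemma 3.3(b), Lemma 3.2(b) and (1), the number of pairs with non-costly cycles is at most
$$\sum_g\frac{\beta(g)}{\beta_\tau}\cdot\frac32\Delta|S_g(H)|=O(\log\tau)\,\frac{c(H)}{\omega}.$$
Every other served pair pays at least $Z\ge\omega$ in incremental cost. □

The two cases differ by a factor $\Omega(\tau^2/\log\tau)$. Given $\epsilon\in(0,1)$, take $\tau=\lceil\log n\rceil^{\lceil2/\epsilon\rceil}$. The reduction then runs in quasi-polynomial time, and $\log h=O(\tau^{1+\epsilon/2}\log\tau)$. Since $(1+\epsilon/2)(2-\epsilon)<2$, we have $\log^{2-\epsilon}h=o(\tau^2/\log\tau)$. Therefore:

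**Theorem 3.1** *Fix $\epsilon>0$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. In the FI model with arbitrary demands, no polynomial-time algorithm always finds a partial solution whose cost per pair is within $O(\log^{2-\epsilon}h)$ of that of the best junction-structure. In particular, the minimum-density junction-structure has no such approximation.*

**Remark 3.1** Every pair in $G$ has the free path $s\,r'\,t$, and one of any two internally disjoint paths avoids $r'$. Protected routing in $G$ is thus equivalent to unprotected routing in $G-r'$. By [10, Theorem 1.1], routing all pairs on these instances is $O(\log h)$ approximable.

**Remark 3.2** Theorem 3.1 also holds for unprotected junction trees, in which each served pair pays for the tree paths from its endpoints to the root. Use the graph $G-r'$. In Lemma 3.4, take a shortest-path tree from $r$ within the bought edges. The proof of Lemma 3.5 uses only one path per pair and applies unchanged.

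### 3.4 Proof of Lemma 3.1.

We use the following form of the PCP theorem [9]. A formula can be converted in polynomial time into one with three distinct variables per clause and five occurrences per variable. Satisfiability is preserved, and if the original formula is unsatisfiable, every assignment violates a constant fraction of the new clauses.

Take the clause-variable game of this formula. A clause is labeled by one of its seven satisfying assignments, and a constraint checks its value on one variable. Pad the alphabet of the variables to seven labels. In the unsatisfiable case, every labeling violates at least a constant fraction $\gamma>0$ of the constraints.

Make six copies of every clause and five of every variable, placing each constraint between all corresponding copies. The bound $\gamma$ is preserved, as one sees by choosing a random copy of each. The sides now have sizes $|U|=2D$ and $D$, for some $D$, and degrees $15$ and $30$.

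Repeat every constraint $D$ times. Add $D$ dummy variables to the second side, each joined to every $u\in U$ by $15$ constraints that map all labels to one fixed label. The resulting instance is $30D$-regular, and it is satisfiable if the formula is.

For any label cover instance and $f:U\times\Sigma\to\mathbb R_{\ge0}$, define
$$\bar f(u)=\sum_af(u,a),\qquad(Pf)(w,b)=\mathbb E_{e=uw}\sum_{a:\,\pi_e(a)=b}f(u,a),$$
where the expectation is over the constraints at $w$. Norms are $\ell_2$ norms that average over variables and sum over labels. Call the instance *$\theta$-sound* if $\|Pf\|\le\theta\|\bar f\|$ for every such $f$.

**Claim 3.** If the formula is unsatisfiable, our instance is $\eta$-sound, where $\eta^2=1-\gamma^2/64$.

By convexity, we may assume that $f$ puts all its mass $\varphi(u)=\bar f(u)$ on one label $a_u$ for each $u$. Normalize so that $\|\varphi\|=1$. Choose a random non-dummy $w$ and two independent constraints $e=uw$ and $e'=u'w$. Let $I$ be the indicator of $\pi_e(a_u)=\pi_{e'}(a_{u'})$. Then
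$$\|Pf\|^2=\tfrac12\,\mathbb E[\varphi(u)\varphi(u')I]+\tfrac12(\mathbb E\varphi)^2,$$
and both expectations are at most $1$.

Giving each $w$ its most frequent projected label shows that $\mathbb EI\le1-\gamma$. Also, $\mathbb E|\varphi(u)\varphi(u')-1|\le2\|\varphi-1\|$ by Cauchy–Schwarz. If $\|\varphi-1\|\le\gamma/4$, the first expectation is therefore at most $1-\gamma/2$. Otherwise,
$$\mathbb E\varphi=1-\tfrac12\|\varphi-1\|^2\le1-\gamma^2/32.$$
Either case proves the claim.

The product of two instances has pairs of variables, pairs of labels and pairs of constraints, with the maps applied coordinatewise.

**Claim 4.** The product of a $\theta_1$-sound instance and a $\theta_2$-sound instance is $\theta_1\theta_2$-sound.

Let $P_1,P_2$ be the operators of the two instances. Apply $P_2$ to $f$ first. For each fixed output $(w_2,b_2)$, the result is a non-negative function of $(u_1,a_1)$, so the soundness of the first instance applies. Writing $f_{u_1}(u_2,a_2)=\sum_{a_1}f(u_1,u_2,a_1,a_2)$, we obtain
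$$\|(P_1\otimes P_2)f\|^2\le\theta_1^2\,\mathbb E_{u_1}\|P_2f_{u_1}\|^2\le\theta_1^2\theta_2^2\,\|\bar f\|^2.$$

Finally, take the $k$-fold product of our instance. It is regular, say of degree $\Delta$, and it satisfies (a). In the unsatisfiable case it is $\eta^k$-sound. Given a labeling of $X$, let $f$ and $f'$ be its indicators on $U\times\Sigma$ and $W\times\Sigma$. The number of satisfied constraints is
$$\Delta|W|\,\langle Pf,f'\rangle\le\eta^k\Delta\sqrt{|X\cap U|\,|X\cap W|}\le\eta^k\Delta|X|/2.$$
This proves (b). □

## 4. Conclusions.

With non-uniform costs, unequal demands and density measured per pair, the junction scheme loses nearly two logarithmic factors in its density step, unless NP has randomized quasi-polynomial algorithms. An algorithm that does better overall must compare its partial solutions with another quantity, such as the cost per pair of a complete solution.

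Two questions are left open here. The first is whether $\mathsf{LPD}$ has a constant gap for two paths and a single cable, which Theorem 2.2 rules out for three paths. The second is whether the protected covering LP can always be rounded within $O(\log h)$ in the FI model. If so, Theorem 2.1 would give the exact order of the gap of $\mathsf{LPD}$.
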